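# Path Deconfounding: Removing Dense Nonlinear Confounding without a Model for the Sparse Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing convergence guarantees for spectral deconfounding require a linear, single-index or additive target function. We study the model $X=\phi(H)+E$, $Y=f_0(X)+g(H)+\varepsilon$, where $f_0$ is any function of $s$ of the $p$ covariates that satisfies a tail bound. We assume that the covariates are conditionally independent given a dense, compactly supported, $q$-dimensional confounder, and that $g$ and the conditional laws are Lipschitz in the confounder. The statements in this abstract take $p\ge n^2$.

If the support of $H$ is connected by curves of bounded length, then $g$ can be estimated in polynomial time without estimating $f_0$. For exponential-family covariates the squared error is of order at most $n^{-2/(q+2)}+s^2(\log p/n)^{4/(2q+3)}$. For additive noise with an unknown, log-smooth density, the required sample size is still polynomial in $s$. For one uniform confounder and smoothly varying exponential-family covariates, we determine the minimax rate, $n^{-2/3}+s^2\log p/n$. If instead the support has a gap, every method needs exponentially many observations in $s$.

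Subtracting the estimate from $Y$ leaves an ordinary regression problem. For bounded responses, this gives an oracle inequality for stopping any learner under the causal loss, and an error bound for tree-boosting with exact tree search.

**Keywords:** boosting, causal inference, dense confounding, minimax rates, nonlinear factor models

## 1 Introduction

A hidden confounder that affects many covariates can be recovered from them. This does not by itself tell us what to subtract from the response. The causal signal also varies with the confounder, so removing all variation associated with the confounder removes part of the signal as well.

Spectral deconfounding recovers that part from a model for the signal. The theory covers sparse linear models (Ćevid et al., 2020; Guo et al., 2022), sparse additive models (Scheidegger et al., 2025) and single-index models with known link (Wang and Shah, 2025). All of these use a linear factor model for the covariates. Ulmer et al. (2026) carry the method over to random forests.

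Nava, Bühlmann and Sigrist (2026) carry it over to gradient boosting and nonlinear confounding. Their theorem controls the bias for a linear signal and linear base learners. They leave open a theory for trees, principled stopping rules, and the question of when their kernel method captures nonlinear confounding. A more basic question underlies all three: can dense nonlinear confounding be removed for a learner about which we know nothing, and at what cost in sample size?

We answer this question for conditionally independent covariates. Suppose that each covariate is regressed on separately, among observations with nearly the same confounder value. The resulting slopes determine how the mean of the signal changes with the confounder, whatever interactions or discontinuities the signal has. Integrating them along a path in the confounder's support recovers the missing part of the signal. We call this *path deconfounding*.

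We make four contributions, under the assumptions stated in Section 3.

First, for a connected $q$-dimensional confounder we estimate $g$ with a sample size polynomial in $s$. The factor map, the law of the confounder and the active set are all unknown. This holds even though learning an arbitrary $f_0$ takes exponentially many observations in $s$.

Second, for a single confounder and smoothly varying exponential-family covariates, we obtain the minimax rate. An arbitrary sparse signal turns out to cost no more than a linear one.

Third, we prove lower bounds. The exponent of $s$ must grow linearly in $q$ when the density of the confounder may be rough. A gap in the support makes the sample complexity exponential in $s$, for every dense design in our class. In this sense a binary batch effect is harder to remove than a continuous confounder.

Fourth, we deduce guarantees for early stopping and tree-boosting on the corrected response.

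Two other lines of work are close to ours. Fan and Gu (2024) estimate a prediction function of linear factors and boundedly many idiosyncratic components. They do not separate $f_0$ from $g$. Feng (2020) estimates effects of a designated treatment in nonlinear factor models. Like Feng, we match observations on a reserved set of columns, using the distance of Zhang, Levina and Zhu (2017).

The derivative identity that we use is a form of Russo's formula (Russo, 1981). Arpe and Mossel (2008) applied that formula to learn Boolean functions from several product distributions, without confounding and with a sample size exponential in $s$. Decomposing a difference of means by a line integral is known in demography (Horiuchi et al., 2008). Thresholded sums are the standard estimator of a linear functional of a sparse vector (Collier et al., 2017).

**Organization of the paper.** Section 2 gives the model and the main idea. Section 3 presents the estimator and the main theorem. Section 4 contains the minimax rate and the lower bounds. Section 5 treats boosting and stopping, and Section 6 concludes. Proofs are in the appendices.

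**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $\|u\|_\circ^2=\operatorname{Var}u(X)$. Throughout, $n\ge3$, $1\le s\le p$ and $t=\log(np)$. The assumptions involve constants $q\ge1$ and $A,\Lambda\ge2$. Constants denoted $K,K_0,K_1,\dots$ depend only on $(A,q)$. Constants denoted $C,C_0$, and those hidden in $O(\cdot)$ and $\lesssim$, are at most $K\Lambda^K$.

## 2 Background on dense nonlinear confounding

### 2.1 The model

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$ from

$$X=\phi(H)+E,\qquad Y=f_0(X)+g(H)+\varepsilon. \tag{1}$$

The hidden variable $H$ takes values in a compact metric space $(\mathcal H,d)$, and $\phi(h)=\mathbb E[X\mid H=h]$. A subscript $h$ denotes conditioning on $H=h$, and $P_{j,h}$ is the conditional law of $X_j$.

A constant can be moved between $f_0$ and $g$, so we measure errors modulo constants. The loss of an estimate $\hat g:\mathbb R^p\to\mathbb R$ is

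$$\mathcal L(\hat g)=\operatorname{Var}\bigl(\hat g(X)-g(H)\bigr),$$

where $(X,H)$ is a new observation and the data are held fixed.

### 2.2 Some intuition

Put $F(h)=\mathbb E_hf_0(X)$. Even if $H$ were observed, regressing $Y$ on $H$ would only give $F+g$. One could try to compare units with the same active covariates and different confounders. However, the conditional laws of $s$ covariates are typically almost singular once $d(h,h')\gg s^{-1/2}$. This is the failure of overlap in high dimensions (D'Amour et al., 2021).

Fix a feature map $T:\mathbb R\to\mathbb R^L$, such as $T(x)=x$ or a vector of bin indicators. Define

$$m_j(h)=\mathbb E_hT(X_j),\quad V_j(h)=\operatorname{Cov}_h(T(X_j)),\quad c_j(h)=\operatorname{Cov}_h(T(X_j),Y),\quad \beta_j=V_j^{-1}c_j .$$

Thus $\beta_j(h)$ is the slope of a local regression of $Y$ on the features of one covariate. Suppose that the covariates are conditionally independent, and that each follows an exponential family with sufficient statistic $T$. Then the score of $X$ is a sum of one-dimensional scores, and along any smooth path from $h_0$ to $h$,

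$$F(h)-F(h_0)=\sum_{j=1}^p\int_{h_0}^{h}\beta_j^\top\,\mathrm dm_j . \tag{2}$$

No derivative of $f_0$ appears in (2). At most $s$ of its terms are nonzero, and each can be estimated from a single covariate.

## 3 Path Deconfounding for a Connected Confounder

**Assumption 1 (Sparse signal).** The function $f_0$ is measurable and depends only on the coordinates in an unknown set $S$ with $|S|\le s$. Given $H=h$, we have $\|f_0(X)\|_{\psi_2}\le A$. Given $(X,H)$, the noise $\varepsilon$ has mean zero and $\|\varepsilon\|_{\psi_2}\le A$. The function $g$ is $A$-Lipschitz and $|g|\le A$.

**Assumption 2 (Dense confounding).** Given $H=h$, the $X_j$ are independent and $\|X_j\|_{\psi_2}\le A$. With $\kappa(h,z)=\phi(h)^\top\phi(z)/p$,

$$\sup_{z\in\mathcal H}|\kappa(h,z)-\kappa(h',z)|\ge d(h,h')/A\qquad\text{for all }h,h'.$$

**Assumption 3 (Regular conditional laws).** The map $T$ is known and $L\le\Lambda$. Given $H=h$, the variable $\|T(X_j)\|$ has sub-Gaussian norm at most $\Lambda$, and $V_j(h)\succeq I_L/\Lambda$. The ratios $R_j=\mathrm dP_{j,h'}/\mathrm dP_{j,h}$ exist. For some $a\ge0$ and all $j,h,h'$, writing $d=d(h,h')$,

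$$\|R_j-1\|_{L^2(P_{j,h})}\le Ad,\qquad \operatorname{dist}_{L^2(P_{j,h})}\bigl(R_j,\operatorname{span}\{1,T\}\bigr)\le Ad^2+ad .$$

**Assumption 4 (Connected confounder).**

(a) $r^q/A\le\mathbb P(d(H,h)\le r)\le Ar^q$ for all $h\in\mathcal H$ and $r\le1$.

(b) Any two points of $\mathcal H$ are joined by a curve of length at most $A$.

### 3.1 The estimator

The estimator has two building blocks.

*A distance.* Given an accuracy $\omega$, draw a uniformly random set $B$ of $b=\lceil t/\omega^2\rceil$ columns. Reserve the first $\lfloor n/2\rfloor$ observations as *anchors*, and put

$$D(x,x')=\max_{l\le n/2}\Bigl|\frac1b\sum_{j\in B}(x_j-x'_j)X_{lj}\Bigr|. \tag{3}$$

All later steps use only the remaining observations.

*Local regressions.* A *cell* is a set of $5N$ observations, divided into two groups of $N$ pairs and a group of $N$ singles. For $j\notin B$, write $T_{ij}=T(X_{ij})$ and compute

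$$\hat c_j=\frac1{2N}\sum_{\text{first pairs}}(Y_i-Y_{i'})(T_{ij}-T_{i'j}),\qquad \hat V_j=\frac1{2N}\sum_{\text{second pairs}}(T_{ij}-T_{i'j})(T_{ij}-T_{i'j})^\top .$$

Set $\hat\beta_j=\hat V_j^{+}\hat c_j$. Let $\hat m_j$ and $\bar Y$ be the averages of $T_{ij}$ and $Y_i$ over the singles.

**Algorithm 1 (Path deconfounding).** Put $\omega=\eta=(t/n)^{2/(2q+3)}$, $N=\lfloor n\eta^q/(20A)\rfloor$ and $r=\max(\eta,n^{-1/(q+2)})$.

1. Choose a maximal set of observations, the *centres*, with pairwise distances $D>K_1\eta$. The cell of a centre $v$ consists of the first $5N$ observations within distance $K_1\eta/2$ of it.
2. Join two centres if $D\le3K_1\eta$. Fix a root $o$ and, for each centre $v$, a shortest path $o=v_0,\dots,v_\ell=v$.
3. Compute
$$\hat\Theta_{jv}=\sum_{k=1}^{\ell}\hat\beta_{jv_k}^\top(\hat m_{jv_k}-\hat m_{jv_{k-1}}),\qquad \hat F_v=\sum_{j\notin B}\hat\Theta_{jv}\,\mathbf 1\{|\hat\Theta_{jv}|>C_0\omega\}.$$
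4. Let $\hat g(x)$ be the average of $\bar Y_v-\hat F_v$ over the centres with $D(x,X_v)\le K_2r$, truncated to $[-3A,3A]$.

The constants are specified in Appendix A. Ties are broken by index, and we set $\hat g=0$ wherever a step is undefined. The algorithm does not use $s$. Its running time is polynomial in $n$ and $L$ and linear in $p$.

### 3.2 The main result

**Theorem 3.1 (Deconfounding an arbitrary sparse signal).** Suppose that Assumptions 1–4 hold and $b\le p$. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le sb/p+C/n$ such that Algorithm 1 satisfies

$$\mathbb E[\mathcal L(\hat g)\mathbf 1_\Omega]\le C\Bigl\{n^{-\frac2{q+2}}+s^2\Bigl(\frac{\log(np)}{n}\Bigr)^{\frac4{2q+3}}\Bigr\}+Ksa^2 .$$

If $p\ge n^2$, the same bound holds for $\mathbb E\mathcal L(\hat g)$.

**Corollary 3.2 (Unknown noise densities).** Suppose that Assumptions 1, 2 and 4 hold and $p\ge n^2$. Let each $\phi_j$ be $A$-Lipschitz. Let each $E_j$ be independent of $H$, with an unknown density $e^{-u_j}$ such that $|u_j'(0)|+\sup|u_j''|\le A$. For every $\epsilon\in(0,1/2)$, Algorithm 1 with suitable bin indicators as features satisfies

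$$\mathbb E\mathcal L(\hat g)\le\epsilon^2\qquad\text{whenever}\qquad n\ge(s/\epsilon)^K\log(np).$$

**Discussion.** Assumption 2 says that the kinship matrix $XX^\top/p$ separates confounder values. It holds for linear factor models $\phi(h)=\Gamma^\top h$ whose loading matrix has smallest singular value of order $\sqrt p$. It also holds for smooth embedded curves at the same scale, such as spirals.

Assumption 3 holds with $a=0$ for exponential families with Lipschitz natural parameters and nondegenerate sub-Gaussian sufficient statistic $T$. The base measures may be unknown. Examples are Gaussian noise with unknown variances, and categorical covariates whose class probabilities are Lipschitz and bounded below. Appendix D verifies these claims.

For $a=0$, the first term of the bound is the optimal rate when $H$ is observed and $f_0$ is known. It dominates when $s$ and $\log p$ grow polylogarithmically in $n$. The estimator is consistent in probability if $s^{q+3/2}\log(np)=o(n)$ and $sb=o(p)$. Since $b\asymp t(n/t)^{4/(2q+3)}$, this allows $p<n$.

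## 4 Minimax Rates and the Role of Connectedness

### 4.1 The minimax rate for a single confounder

When $H$ is scalar, the observations can be sorted and the path integral can be computed to second order.

**Algorithm 2 (Sorted path deconfounding).** Put $\omega=\sqrt{t/n}$, so that $b=n$. Put $\ell=\lceil(n/t)^{1/3}\rceil$, $\eta=1/\ell$ and $N=\lfloor n/(10\ell)\rfloor$, and use $n'=5N\ell$ non-anchor observations.

1. Join two observations if $D\le9K_0\omega$. Let $o$ be a vertex farthest in graph distance from the first observation. Sort by graph distance from $o$, and let $u_i$ be the rank of observation $i$ divided by $n'$.
2. Let the cells $1,\dots,\ell$ be consecutive blocks of size $5N$. Each consecutive quintuple supplies a first pair, a second pair and a single.
3. Put $\hat M_{jk}=(\hat m_{jk}+\hat m_{j,k+1})/2$ for $0<k<\ell$. At the ends, put $\hat M_{j0}=(3\hat m_{j1}-\hat m_{j2})/2$ and $\hat M_{j\ell}=(3\hat m_{j\ell}-\hat m_{j,\ell-1})/2$.
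4. Compute $\hat\Theta_{jk}=\sum_{i=1}^k\hat\beta_{ji}^\top(\hat M_{ji}-\hat M_{j,i-1})$ and $\hat F(k\eta)=\sum_{j\notin B}\hat\Theta_{jk}\mathbf 1\{|\hat\Theta_{jk}|>C_0\omega\}$. Interpolate $\hat F$ linearly.
5. With $r=\max(\omega,n^{-1/3})$, divide $(0,1]$ into $\lfloor1/r\rfloor$ equal bins. Let $\hat g(x)$ be the average of $Y_i-\hat F(u_i)$ over the bin containing the $D$-nearest neighbour of $x$, truncated to $[-3A,3A]$.

**Theorem 4.1 (Single confounder).** Let $H$ be uniform on $[0,1]$ and $p\ge n$. Suppose that Assumptions 1–3 hold with $a=0$, and that every $m_j$ has a $\Lambda$-Lipschitz derivative. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le sn/p+C/n$ such that Algorithm 2 satisfies

$$\mathbb E[\mathcal L(\hat g)\mathbf 1_\Omega]\le C\Bigl\{n^{-2/3}+\frac{s^2\log(np)}n\Bigr\}.$$

If $p\ge n^2$, the same bound holds for $\mathbb E\mathcal L(\hat g)$.

A confounder whose density on an interval is Lipschitz and bounded below reduces to this case through its quantile transform.

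For the lower bounds, let $q$ be an integer and let $H$ have a density between $1/3$ and $3$ on $[0,1]^q$. Writing $H^{(k)}$ for its coordinates, take

$$X_j=H^{(1+(j\bmod q))}+E_j,\qquad E_j\ \text{i.i.d. }\mathcal N(0,1). \tag{4}$$

Assumptions 2–4 hold with $T(x)=x$ and $a=0$, once $A$ and $\Lambda$ are large enough in terms of $q$. Let $\mathcal R$ be the minimax value of $\mathbb E\mathcal L(\hat g)$ over these designs and all outcome models satisfying Assumption 1.

**Theorem 4.2 (Lower bounds for a connected confounder).** The following hold even if the $H_i$ are observed.

(a) If $n\ge K$ and $p\ge n^2$, then $\mathcal R\ge K^{-1}\min\{1,\ n^{-2/(q+2)}+s^2\log p/n\}$. This already holds for uniform $H$ and linear $f_0$.

(b) If $s\ge Kn^{4/q}\log n$, then $\mathcal R\ge1/K$.

Consider the class of Theorem 4.1 with $T(x)=x$, large fixed $A,\Lambda$, and $p\ge n^2$. By Theorems 4.1 and 4.2(a), its minimax risk is of order

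$$\min\Bigl\{1,\ n^{-2/3}+\frac{s^2\log p}{n}\Bigr\}.$$

For the designs (4) with general $q$ and $p\ge n^2$, the sample size needed for a small fixed accuracy lies between $s^{\max(2,\,q/4)}$ and $s^{q+3/2}$, up to logarithms.

### 4.2 Disconnected confounders

The next bound applies to every dense design with a gap in the support of the confounder.

**Theorem 4.3 (Exponential cost of a gap).** Fix a law of $(H,X)$ satisfying Assumptions 2 and 3 and the lower bound in Assumption 4(a). Suppose that $\mathcal H$ is the union of two nonempty sets $\mathcal H_0,\mathcal H_1$ at distance at least $1/A$. Then there are two noiseless outcome models satisfying Assumption 1 such that every estimator obeys

$$\max\mathbb E\mathcal L(\hat g)\ge\frac{1-Kne^{-s/K}}{K},$$

where the maximum is over the two models. The same bound holds for $\max\mathbb E\|\hat f-f_0\|_\circ^2$. Both bounds hold even if the $H_i$, the set $S$ and the law of $(H,X)$ are known.

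## 5 Deconfounded Tree-Boosting and Early Stopping

Fix an estimate $\hat g$ with $|\hat g|\le3A$, computed on a separate sample. Put $\rho^2=\mathcal L(\hat g)$ and $\tilde Y=Y-\hat g(X)$. The regression function $\tilde f=\mathbb E[\tilde Y\mid X]$ equals $f_0+\mathbb E[g(H)-\hat g(X)\mid X]$. Jensen's inequality gives

$$\|\tilde f-f_0\|_\circ\le\rho . \tag{5}$$

For any learner, the causal error $\|\hat f-f_0\|_\circ$ therefore differs by at most $\rho$ from its ordinary regression error $\|\hat f-\tilde f\|_\circ$.

For stopping, take candidates $f_1,\dots,f_M$ bounded by $4A$, for example the truncated iterates of any boosting implementation. Divide $n$ independent validation observations into pairs. Choose $\hat k$ to minimize

$$\sum_{\text{pairs}}\bigl(\tilde Y_i-\tilde Y_{i'}-f_k(X_i)+f_k(X_{i'})\bigr)^2 .$$

**Corollary 5.1 (Stopping for the causal loss).** If $|Y|\le A$, then for every $\delta>0$,

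$$\mathbb E\|f_{\hat k}-f_0\|_\circ^2\le(1+\delta)\min_k\|f_k-f_0\|_\circ^2+K_\delta\Bigl(\rho^2+\frac{1+\log M}{n}\Bigr),$$

where $K_\delta$ depends only on $A$ and $\delta$.

For a connected confounder, $\rho$ is controlled by Theorems 3.1 and 4.1. For a disconnected one, Theorem 4.3 shows that choosing between two candidates can already require exponentially many observations.

For boosting, let $\mathcal T_J$ be the axis-parallel trees with at most $J$ leaves and leaf values $\pm1$. Start from $f^{(0)}=0$ and put $f^{(k+1)}=f^{(k)}+\nu\tau_k$. Here $\nu\le1$, and $\tau_k$ is the exact least-squares fit in $\mathcal T_J$ to the $n$ residuals $\tilde Y_i-f^{(k)}(X_i)$.

**Corollary 5.2 (Tree-boosting).** Let $|Y|\le A$ and $Q=M\nu\ge W\ge1$. For every $f^*=\sum_kw_k\tau^*_k$ with $\tau_k^*\in\mathcal T_J$ and $\sum_k|w_k|\le W$,

$$\mathbb E\|f^{(M)}-f_0\|_\circ^2\le K\Bigl(\|f^*-f_0\|_\circ^2+\rho^2+\frac WQ+Q\nu+Q^2\sqrt{\frac{J\log(np)}n}\Bigr).$$

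The boosting argument follows Zhang and Yu (2005), and we do not claim that its rate is optimal. Hidden confounding adds only the term $\rho^2$.

## 6 Conclusion

For conditionally independent covariates, the geometry of the confounder's support decides how expensive it is to deconfound an arbitrary sparse signal. Under our regularity conditions, the cost is polynomial in the sparsity for a connected support and exponential across a gap. In the connected case, one preprocessing step serves every downstream learner.

Several limitations remain. Unlike the linear theory, we do not allow correlated idiosyncratic noise or unbounded confounders. The exponent in Theorem 3.1 is not shown to be sharp, and the tuning constants depend on $(A,q,\Lambda)$. Finally, our guarantees concern learners applied to the corrected response. They do not cover boosting with the spectral loss itself.

## A Proofs for Section 3

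"With high probability" means with probability at least $1-C(np)^{-3}$. We use two standard inequalities (Vershynin, 2018, Chapter 2). A sum of $k$ independent centred variables is, with high probability, $O(u\sqrt{kt})$ if their sub-Gaussian norms are at most $u$. It is $O(u\sqrt{kt}+ut)$ if their sub-exponential norms are at most $u$. We also use that moment generating functions of sums sampled without replacement are dominated by those sampled with replacement (Hoeffding, 1963).

### A.1 A local expansion

Conditional independence gives $c_j=0$ for $j\notin S$. Let $m,c,\beta$ stack $m_j,c_j,\beta_j$ over $j\in S$, and let $V$ be the block-diagonal matrix of the corresponding $V_j$.

**Lemma A.1.** Each $\phi_j$ is $A^2$-Lipschitz, each $m_j$ and $V_j$ is $C$-Lipschitz, and $\|c(h)\|+\|\beta(h)\|\lesssim1$. If $d=d(h,h')$ satisfies $sd^2\le K$, then

$$\|c(h')-c(h)\|+\|\beta(h')-\beta(h)\|+|F(h')-F(h)|\lesssim\sqrt s\,d, \tag{6}$$

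$$\bigl|F(h')-F(h)-\beta(h)^\top(m(h')-m(h))\bigr|\le K(sd^2+\sqrt s\,ad). \tag{7}$$

*Proof.* The Lipschitz claims follow from

$$|\mathbb E_{h'}u(X_j)-\mathbb E_hu(X_j)|\le Ad\,\|u\|_{L^2(P_{j,h})}.$$

Given $H=h$, the variables $R_j-1$ are independent and centred. Their products over distinct subsets of $S$ are therefore orthogonal. With $R=\prod_{j\in S}R_j$ and $x=A^2sd^2$, this gives

$$\mathbb E_h(R-1)^2\le e^x-1,\qquad \mathbb E_h\Bigl(R-1-\sum_{j\in S}(R_j-1)\Bigr)^2\le e^x-1-x . \tag{8}$$

The projection of $R_j-1$ onto $\operatorname{span}\{1,T\}$ is

$$(T-m_j(h))^\top V_j(h)^{-1}(m_j(h')-m_j(h)).$$

The projection residuals are independent and centred, so their sum has $L^2$ norm at most $\sqrt s(Ad^2+ad)$. Since $F(h')-F(h)=\mathbb E_h[f_0(R-1)]$, Cauchy–Schwarz proves (7) and the bound for $F$ in (6).

For a unit vector $w$, put $G=\sum_{j\in S}w_j^\top(T(X_j)-m_j(h))$. Independence gives $\|G\|_{\psi_2}\lesssim1$ under $h$, so $\mathbb E_h(f_0G)^2\lesssim1$. Thus $w^\top c(h)=\mathbb E_hf_0G=O(1)$, and by (8),

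$$w^\top(c(h')-c(h))=\mathbb E_h[f_0G(R-1)]-F(h')\,\mathbb E_h[G(R-1)]=O(\sqrt s\,d).$$

The bounds for $\beta=V^{-1}c$ follow from $\|V^{-1}\|\le\Lambda$ and $\|V(h')-V(h)\|\lesssim d$. ∎

### A.2 Locating the observations

Call $(x,h)$ *regular* if

$$\max_{l\le n/2}\Bigl|b^{-1}\sum_{j\in B}x_jX_{lj}-\kappa(h,H_l)\Bigr|\le K'\omega,$$

where $K'$ is a large constant depending on $A$.

**Lemma A.2.** Let $\omega\le1$. With probability at least $1-K/n$, the following hold. All non-anchor observations are regular. A new observation is irregular with conditional probability at most $1/n$. Any two regular points satisfy

$$D(x,x')\le K_0(d(h,h')+\omega),\qquad d(h,h')\le K_0(D(x,x')+\omega). \tag{9}$$

*Proof.* Fix an anchor $l$ and an independent observation $(X,H)$. Given $B$, $H$ and $H_l$, the products $X_jX_{lj}$ are independent and sub-exponential, with means $\phi_j(H)\phi_j(H_l)$. The average of these bounded means over the random set $B$ concentrates around $\kappa(H,H_l)$. Both deviations are at most $K(\sqrt{t/b}+t/b)\le2K\omega$, except with probability $4(np)^{-3}$. A union bound and Markov's inequality give the first two claims.

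The map $z\mapsto\kappa(h,z)-\kappa(h',z)$ is bounded by $Kd(h,h')$ and is $Kd(h,h')$-Lipschitz. Hence, by Assumption 2, its maximal absolute value over any net of sufficiently small constant mesh is at least $d(h,h')/(2A)$. By Assumption 4(a), the anchors form such a net with probability at least $1-Ke^{-n/K}$. This proves (9). ∎

### A.3 Integration along a chain of cells

Let $\mathcal G$ be generated by $B$, the anchors, and all $H_i$ and $(X_{ij})_{j\in B}$. Cells and paths are $\mathcal G$-measurable. We work conditionally on $\mathcal G$ and on the event $S\cap B=\emptyset$, which fails with probability at most $sb/p$.

The non-anchor observations are then independent. Their covariates outside $B$ have law $\bigotimes_jP_{j,H_i}$. The response $Y_i$ has mean $F(H_i)+g(H_i)$ and covariance $c_j(H_i)$ with $T_{ij}$.

Consider disjoint cells $1,\dots,\ell$, points $z_0,\dots,z_\ell\in\mathcal H$ and vectors $\hat M_{j0},\dots,\hat M_{j\ell}$. Put $\sigma=\sqrt{t/N}$ and assume the following.

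- **(C1)** $\ell\le K/\eta$ and $d(z_{k-1},z_k)\le K\eta$. The confounders in cell $k$ lie within $K\eta$ of $z_k$. The two confounders of each pair lie within $K\omega$ of each other.
- **(C2)** Each $\hat M_{jk}$ is a combination of the $\hat m_j$ of at most two cells, with coefficients that are bounded by $2$ and do not depend on $j$. Each cell is used at most four times. Moreover, $\mathbb E[\hat M_{jk}\mid\mathcal G]=m_j(z_k)+O(\omega)$.
- **(C3)** $\eta^2+\sigma\sqrt\eta+\sigma^2/\sqrt\eta\le K\omega$ and $\omega\le K\min(\eta,\sigma)$. The quantity $s\omega+\sigma+\eta$ is at most $1/C$ for a sufficiently large $C$.

In cell $k$, let $\bar c_{jk}$ be the average of $c_j(H_i)$ over the first pairs, and $\bar V_{jk}$ the average of $V_j(H_i)$ over the second pairs. Put

$$\beta_{jk}=\bar V_{jk}^{-1}\bar c_{jk},\qquad \xi_{jk}=\hat M_{jk}-\mathbb E[\hat M_{jk}\mid\mathcal G].$$

A dot in place of $j$ denotes stacking over $S$. By Lemma A.1,

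$$\|\beta_{\cdot k}-\beta(z_k)\|\lesssim\sqrt s\,\eta. \tag{10}$$

**Lemma A.3.** Let $\hat\Theta_j=\sum_{k=1}^\ell\hat\beta_{jk}^\top(\hat M_{jk}-\hat M_{j,k-1})$. If $C_0$ is large enough, then with conditional probability at least $1-Cn^{-2}$,

$$\sum_{j\notin B}\hat\Theta_j\mathbf 1\{|\hat\Theta_j|>C_0\omega\}=\sum_{k=1}^\ell\beta_{\cdot k}^\top\bigl(m(z_k)-m(z_{k-1})\bigr)+\beta(z_\ell)^\top\xi_{\cdot\ell}-\beta(z_0)^\top\xi_{\cdot0}+O(s\omega).$$

*Proof.* *Step 1: the local slopes.* For independent observations $i,i'$, the mean of $\frac12(Y_i-Y_{i'})(T_{ij}-T_{i'j})$ is

$$\tfrac12\bigl(c_j(H_i)+c_j(H_{i'})\bigr)+\tfrac12\,\mathbb E[Y_i-Y_{i'}\mid\mathcal G]\,\bigl(m_j(H_i)-m_j(H_{i'})\bigr).$$

Hence $\hat c_{jk}$ has mean $\bar c_{jk}+O(\omega)$. In the same way, $\hat V_{jk}$ has mean $\bar V_{jk}+O(\omega)$.

It follows that $w_{jk}=\hat c_{jk}-\hat V_{jk}\beta_{jk}$ has mean $O(\omega)$. It is an average of $N$ independent vectors with sub-exponential norm $O(1)$. With high probability, $\|w_{jk}\|+\|\hat V_{jk}-\bar V_{jk}\|\lesssim\sigma$. Then $\hat V_{jk}$ is invertible, and

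$$\delta_{jk}:=\hat\beta_{jk}-\beta_{jk}=\hat V_{jk}^{-1}w_{jk}=\bar V_{jk}^{-1}w_{jk}+O(\sigma^2),\qquad\|\delta_{jk}\|\lesssim\sigma .$$

*Step 2: one coordinate.* Define $\tilde\Theta_j$ like $\hat\Theta_j$, with $\beta_{jk}$ in place of $\hat\beta_{jk}$. Put $\Delta_{jk}=\mathbb E[\hat M_{jk}-\hat M_{j,k-1}\mid\mathcal G]=O(\eta)$. Then

$$\hat\Theta_j-\tilde\Theta_j=\sum_k\Delta_{jk}^\top\bar V_{jk}^{-1}w_{jk}+\sum_k\delta_{jk}^\top(\xi_{jk}-\xi_{j,k-1})+O(\sigma^2).$$

The first sum has mean $O(\omega)$. It consists of $\ell N$ independent terms with sub-exponential norm $O(\eta/N)$. With high probability, it deviates from its mean by $O(\sigma\sqrt\eta+\eta\sigma^2)$.

For the second sum, condition also on all pairs. It is then a sum over $O(\ell N)$ singles of independent centred terms with sub-Gaussian norm $O(\sigma/N)$. It is therefore $O(\sigma^2/\sqrt\eta)$ with high probability.

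By (C3) and a union bound, $|\hat\Theta_j-\tilde\Theta_j|\le C_0\omega$ for all $j\notin B$. Since $\tilde\Theta_j=0$ for $j\notin S$, the thresholded sum differs from $\sum_{j\in S}\tilde\Theta_j$ by at most $2C_0s\omega$.

*Step 3: summation by parts.* Put $\zeta_k=\hat M_{\cdot k}-m(z_k)$, so that $\|\zeta_k-\xi_{\cdot k}\|\lesssim\sqrt s\,\omega$. Set $\beta_{\cdot0}=\beta(z_0)$ and $\beta_{\cdot,\ell+1}=\beta(z_\ell)$. Then

$$\sum_{j\in S}\tilde\Theta_j-\sum_{k=1}^\ell\beta_{\cdot k}^\top\bigl(m(z_k)-m(z_{k-1})\bigr)=\beta(z_\ell)^\top\zeta_\ell-\beta(z_0)^\top\zeta_0+\sum_{k=0}^\ell(\beta_{\cdot k}-\beta_{\cdot,k+1})^\top\zeta_k .$$

By (6) and (10), the differences in the last sum have norm $O(\sqrt s\,\eta)$. The mean of that sum is thus $O(s\omega)$. Its fluctuation is $O(\sqrt s\,\eta\sigma\sqrt\ell)=O(\sqrt s\,\omega)$ with high probability, by independence across observations and coordinates. Replacing $\zeta$ by $\xi$ in the two boundary terms costs $O(\sqrt s\,\omega)$. ∎

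### A.4 Proof of Theorem 3.1

Since $\mathcal L(\hat g)\le16A^2$, we may assume that $s\eta\le1/C$ for a large $C$. We have $n\eta^q=t\eta^{-3/2}$, so $\sigma\asymp\eta^{3/4}$ and (C3) holds with $\omega=\eta$.

*The cells.* Work on the event of Lemma A.2. By Assumption 4(a), $\mathcal H$ has an $\eta$-net of size at most $K\eta^{-q}\le Kn$. Apply Chernoff's bound to the $\eta$-balls around the net points. With probability at least $1-K/n$, every ball of radius $2\eta$ then contains at least $n\eta^q/(4A)\ge5N$ non-anchor confounders.

Take $K_1=12K_0$. By (9), $d\le5\eta$ implies $D\le K_1\eta/2$, so every cell can be filled. The cells are disjoint because $D$ satisfies the triangle inequality.

*The paths.* Join the confounders of two centres by a curve of length at most $A$, and mark points on it at spacing at most $\eta$. Each marked point lies within $2\eta$ of an observed confounder. By maximality, that observation lies within $D$-distance $K_1\eta$ of a centre. Consecutive centres obtained in this way satisfy $D\le3K_1\eta$.

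The graph is therefore connected, with diameter at most $A/\eta+1$. By (9), each root path satisfies (C1) and (C2) with $z_k=H_{v_k}$ and $\hat M_{jk}=\hat m_{jv_k}$.

*The path integrals.* Apply Lemma A.3 to the at most $n$ root paths. By (10), replacing $\beta_{\cdot k}$ by $\beta(z_k)$ costs $O(s\eta)$. Apply (7) on each edge and telescope. Since $\mathbb E[\bar Y_v\mid\mathcal G]=g(H_v)+F(H_v)+O(\sqrt s\,\eta)$, we obtain

$$\bar Y_v-\hat F_v=g(H_v)+\gamma+U_v+e_v,\qquad |e_v|\le Cs\eta+K\sqrt s\,a, \tag{11}$$

where

$$\gamma=F(H_o)+\beta(H_o)^\top\xi_{\cdot o},\qquad U_v=\bar Y_v-\mathbb E[\bar Y_v\mid\mathcal G]-\beta(H_v)^\top\xi_{\cdot v}.$$

Given $\mathcal G$, the $U_v$ are independent and centred, with variance $O(1/N)$. With high probability, $|\gamma|\le A+O(\sigma)\le2A$. Let $\Omega$ be the intersection of all the events used so far, including $S\cap B=\emptyset$.

*Smoothing.* Every point of $\mathcal H$ lies within $K_3\eta$ of a centre, where $K_3=2+K_0(K_1+1)$. Comparing masses by Assumption 4(a), at least $(r/\eta)^q/K$ centres lie within $r+K_3\eta$ of any $h$.

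Take $K_2=K_0(K_3+2)$. For a regular point $(x,h)$, all these centres enter the average that defines $\hat g(x)$. Every centre in that average lies within $Kr$ of $h$. The corresponding average of the $U_v$ has conditional second moment $O(1/(nr^q))=O(r^2)$.

Truncation does not increase the distance to $g(h)+\gamma$, and irregular points contribute $O(1/n)$. Therefore (11) gives

$$\mathbb E[\mathcal L(\hat g)\mathbf 1_\Omega]\le C(r^2+s^2\eta^2)+Ksa^2,$$

which is the stated bound.

Finally, let $p\ge n^2$. Since $\eta^4\ge(t/n)^2$, we have $sb/p\le2st/(\eta^2n^2)\le2s\eta^2$. The contribution of $\Omega^c$ is thus absorbed. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

As before, we may assume that $s\omega$ is small. Now $\sigma\asymp\eta$ and $\omega\asymp\eta^{3/2}$, so (C3) holds. Work on the event of Lemma A.2 and on $S\cap B=\emptyset$.

*Sorting.* By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-2/n$ the empirical distribution function of the $n'$ confounders is within $2\omega$ of the identity. All gaps are then at most $4\omega$.

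By (9), the graph contains every pair with $d\le8\omega$, and only pairs with $d\le w:=K_0(9K_0+1)\omega$. Observations at distance at most $w$ are thus joined by at most $K$ edges.

Fix any root $o'$. Suppose that $H_i$ lies between $H_{o'}$ and $H_{i'}$, and that $|H_i-H_{i'}|>K_4\omega$. A shortest path from $o'$ to $i'$ visits a vertex within $w$ of $H_i$. From that vertex, reaching $i$ takes at most $K$ edges, whereas reaching $i'$ takes at least $K_4\omega/w-1$. For large $K_4$, the vertex $i'$ is therefore strictly farther from $o'$ than $i$ is.

It follows that $H_o$ lies within $(K_4+4)\omega$ of an endpoint. After a reflection, we may take this endpoint to be $0$. Sorting from $o$ then orders correctly every pair with $H_{i'}-H_i>K_5\omega$, for large $K_5$. If $H_i\ge H_o$, this is the preceding claim. If $H_i<H_o$, then $i$ is boundedly many edges from $o$, while $i'$ is at least $(K_5-K_4-4)\omega/w$ edges away.

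Each rank is thus wrong by at most $Kn'\omega$, and

$$\max_i|H_i-u_i|\le K\omega. \tag{12}$$

*The path integrals.* Put $z_k=k\eta$, and write $\langle v\rangle_k$ for the mean of a function $v$ over $[z_{k-1},z_k]$. By (12), the average of $v(H_i)$ over any of the three groups in cell $k$ is $\langle v\rangle_k+O(\omega\operatorname{Lip}v)$.

Since $m_j'$ is Lipschitz, $\mathbb E[\hat M_{jk}\mid\mathcal G]=m_j(z_k)+O(\eta^2+\omega)$. Hence (C1) and (C2) hold, and Lemma A.3 applies to every initial segment of the chain.

On an interval, (6) extends to all $h,h'$ by subdivision. We have $\bar c_{\cdot k}=\langle V\beta\rangle_k+O(\sqrt s\,\omega)$ and $\bar V_{\cdot k}=\langle V\rangle_k+O(\omega)$. Also, $\langle V\beta\rangle_k=\langle V\rangle_k\langle\beta\rangle_k+O(\sqrt s\,\eta^2)$. Therefore

$$\|\beta_{\cdot k}-\langle\beta\rangle_k\|\lesssim\sqrt s\,\omega .$$

By (7) with $a=0$, we have $F'=\beta^\top m'$. Both $\beta$ and $m'$ are $O(\sqrt s)$-Lipschitz, so

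$$\langle\beta\rangle_k^\top\bigl(m(z_k)-m(z_{k-1})\bigr)-\bigl(F(z_k)-F(z_{k-1})\bigr)=\int_{z_{k-1}}^{z_k}(\langle\beta\rangle_k-\beta)^\top\bigl(m'-m'(z_k)\bigr)=O(s\eta^3).$$

Furthermore, $F'$ is $O(s)$-Lipschitz, so linear interpolation of $F$ has error $O(s\eta^2)$. Summing over $k$ gives, uniformly in $u\in[0,1]$,

$$\hat F(u)=F(u)-\gamma+U(u)+O(s\omega).$$

Here $\gamma=F(0)+\beta(0)^\top\xi_{\cdot0}$, and $U$ interpolates the values $\beta(z_k)^\top\xi_{\cdot k}$. With high probability $|\gamma|\le2A$. Also, $\mathbb E[U(u)^2\mid\mathcal G]\lesssim1/N\lesssim n^{-2/3}$.

*Smoothing.* We now have

$$Y_i-\hat F(u_i)=g(H_i)+\gamma+\bigl(Y_i-\mathbb E[Y_i\mid\mathcal G]\bigr)-U(u_i)+O(s\omega).$$

On each bin, the average of the two noise terms has conditional second moment $O(1/(nr)+n^{-2/3})=O(n^{-2/3})$.

For a regular new point, (9) and (12) show that its nearest neighbour $i$ satisfies $|u_i-H|\le K\omega$. The confounders in the selected bin therefore lie within $Kr$ of $H$. Let $\Omega$ be the intersection of the events used. Then $\mathbb E[\mathcal L(\hat g)\mathbf 1_\Omega]\lesssim r^2+n^{-2/3}+s^2\omega^2$, as claimed. If $p\ge n^2$, the term $sn/p\le s/n$ is absorbed. ∎

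### B.2 Proof of Theorem 4.2

We use Le Cam's method. Suppose that two mixtures of models have total variation distance at most $1/2$, and that $g$ is fixed within each mixture. Then the minimax risk is at least a constant times the variance of the difference of the two functions $g$.

**(a)** Let $H$ be uniform. For $f_0=0$, we have $\mathcal L(\hat g)\ge\operatorname{Var}(\mathbb E[\hat g(X)\mid H]-g(H))$, and the mean of $g$ can be estimated with squared error $O(1/n)$. The lower bound $n^{-2/(q+2)}$ for Lipschitz regression on $[0,1]^q$ (Stone, 1982) therefore applies.

For the second term we use a sparse mixture, as in Cai and Guo (2017). Put

$$s'=\min(s,\lfloor\sqrt n\rfloor),\qquad \alpha^2=\tfrac18\min(\log p/n,\ 1/s'^2).$$

Under the null model, $f_0=g=0$ and $\varepsilon\sim\mathcal N(0,1)$. Under the alternative, draw $S$ of size $s'$ uniformly from the $p'\ge p/(2q)$ columns that load on $H^{(1)}$. Then set

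$$f_0(x)=\alpha\sum_{j\in S}x_j,\qquad g(h)=-\alpha s'h^{(1)},\qquad\varepsilon\sim\mathcal N(0,1-\alpha^2s').$$

Assumption 1 holds because $\alpha s'\le1$.

In both models, $(E,Y)$ is Gaussian with unit variances and is independent of $H$. Under the alternative, $\operatorname{Cov}(E,Y)=\alpha\mathbf 1_S$. The likelihood ratios of $\mathcal N(0,I+\Sigma)$ and $\mathcal N(0,I+\Sigma')$ with respect to $\mathcal N(0,I)$ have inner product $\det(I-\Sigma\Sigma')^{-1/2}$. With an independent copy $S'$ of $S$, this gives

$$1+\chi^2=\mathbb E(1-\alpha^2|S\cap S'|)^{-n}\le\mathbb Ee^{2n\alpha^2|S\cap S'|}\le\exp\bigl(s'^2p^{1/4}/p'\bigr)\le2$$

for $n\ge K$, since $s'^2\le\sqrt p$. The total variation distance is thus at most $1/2$. The separation is $\alpha^2s'^2/12$, which is of order $\min(1,s^2\log p/n)$.

**(b)** We perturb the density of the confounder and the signal together, in the spirit of Robins et al. (2009). Tile $\mathbb R^q$ by cubes of side $w=c\,n^{-2/q}$, where $c$ is small. Attach independent uniform signs $\theta_I$ to the cubes $I$. Let $I(h)$ be the cube containing $h$, and let $\mathcal I(h)$ be the $3^q$ cubes equal or adjacent to it.

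Estimate each coordinate of $H$ by averaging $\lfloor s/q\rfloor$ covariates, and call the result $\hat H(X)$. Under the model $P_\theta$, let

$$f_0(x)=\theta_{I(\hat H(x))},\qquad g=0,\qquad\varepsilon=0,$$

and let $H$ have density $\pi_\theta/Z_\theta$, where

$$\pi_\theta(h)=1+\frac{h^{(1)}}{2\cdot3^q}\sum_{I\in\mathcal I(h)}\theta_I,\qquad Z_\theta=\int_{[0,1]^q}\pi_\theta .$$

This density lies between $1/3$ and $3$. Under the model $P_*$, let $H$ be uniform, $f_0=0$ and $g(h)=h^{(1)}/(2\cdot3^q)$. Given $(X,H)$, let $Y\in\{-1,1\}$ have mean $g(H)$.

The variable $Z_\theta-1$ is a sum of independent signs whose squared coefficients add up to at most $w^q/4$. Hence $\mathbb E|Z_\theta^n-1|\le\mathbb Ee^{n|Z_\theta-1|}-1\le1/4$ for small $c$. The mixture $\mathbb E_\theta P_\theta^n$ therefore differs by at most $1/4$ on every event from the measure $\tilde P=\mathbb E_\theta[Z_\theta^nP_\theta^n]$.

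Let $\mathcal E$ be the event that $\|\hat H(X_i)-H_i\|_\infty\le w$ for all $i$, and $\|H_i-H_{i'}\|_\infty>3w$ for all $i\ne i'$. On $\mathcal E$, the sets $\mathcal I(H_i)$ are disjoint and $I(\hat H(X_i))\in\mathcal I(H_i)$.

Take densities with respect to uniform $H$, Gaussian $E$ and counting measure for $Y$. On $\mathcal E$, the density of $\tilde P$ is

$$\prod_i\mathbb E_\theta\Bigl[\pi_\theta(H_i)\,\frac{1+Y_i\theta_{I(\hat H(X_i))}}2\Bigr]=\prod_i\frac12\Bigl(1+\frac{Y_iH_i^{(1)}}{2\cdot3^q}\Bigr),$$

which is the density of $P_*^n$. Moreover,

$$P_*^n(\mathcal E^c)\le n^2(6w)^q+2nq\,e^{-\lfloor s/q\rfloor w^2/2}\le\tfrac14$$

for small $c$ and $s\ge Kn^{4/q}\log n$. The total variation distance between $P_*^n$ and the mixture is thus at most $1/2$.

The loss under any $P_\theta$ is at least one third of the corresponding loss for uniform $H$. The difference of the two functions $g$ has variance bounded below by a constant. This proves the claim. ∎

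### B.3 Proof of Theorem 4.3

As in Lemma A.2, choose a net $z_1,\dots,z_k$ with $k\le K$ such that $\Phi(h)=(\kappa(h,z_l))_{l\le k}$ satisfies

$$\|\Phi(h)-\Phi(h')\|_\infty\ge d(h,h')/(2A).$$

The sets $\Phi(\mathcal H_0)$ and $\Phi(\mathcal H_1)$ are then at least $1/(2A^2)$ apart.

For a set $S$ of size $s$, put $\Phi_S(x)=(s^{-1}\sum_{j\in S}x_j\phi_j(z_l))_{l\le k}$. If $S$ is uniformly random, Hoeffding's inequalities give

$$\mathbb P\bigl(\|\Phi_S(X)-\Phi(H)\|_\infty\ge1/(4A^2)\bigr)\le Ke^{-s/K}.$$

Fix a set $S$ for which this bound holds. Let $\chi(x)$ indicate that $\Phi_S(x)$ is closer to $\Phi(\mathcal H_1)$ than to $\Phi(\mathcal H_0)$. Then $\chi(X)=\mathbf 1_{\mathcal H_1}(H)$, except with probability $Ke^{-s/K}$.

Consider the two models $(f_0,g)=(\chi,0)$ and $(f_0,g)=(0,\mathbf 1_{\mathcal H_1})$, with $\varepsilon=0$. Both satisfy Assumption 1, since the gap makes the indicator $A$-Lipschitz. Their samples of $(H,X,Y)$ coincide, except with probability $Kne^{-s/K}$.

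Each of $\mathcal H_0$ and $\mathcal H_1$ contains a ball of radius $1/(2A)$, and so has probability at least $1/K$. Hence $\operatorname{Var}\mathbf 1_{\mathcal H_1}(H)\ge1/K$. After enlarging $K$, the same holds for $\operatorname{Var}\chi(X)$ whenever the claimed bound is positive. The two-point inequality gives both claims. ∎

## C Proofs for Section 5

### C.1 Proof of Corollary 5.1

We use the following hold-out bound (Györfi et al., 2002, Theorem 7.1). For a bounded response and $M$ bounded candidates, least-squares selection on $k$ independent observations has expected squared $L^2$ error at most $1+\delta$ times that of the best candidate, plus $K_\delta(1+\log M)/k$.

Apply this to the pairs, with covariate $(X,X')$ and response $\tilde Y-\tilde Y'$. The regression function is $\tilde f(x)-\tilde f(x')$, and candidate $k$ has squared error $2\|f_k-\tilde f\|_\circ^2$. Now use (5) twice, together with $(x+y)^2\le(1+\delta)x^2+(1+1/\delta)y^2$, and rescale $\delta$. ∎

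### C.2 Proof of Corollary 5.2

Add a constant to $f^*$ so that it has the same mean as $\tilde f$. Its coefficients then have absolute sum at most $W'=2W+4A$. Write $\|\cdot\|_n$ for the empirical norm, and put

$$\Delta_k=\|\tilde Y-f^{(k)}\|_n^2-\|\tilde Y-f^*\|_n^2 .$$

All trees have empirical norm one, so $\tau_k$ maximizes the empirical inner product with the residual. Call this maximum $\varrho_k$. Convexity gives $\Delta_k\le2(W'+k\nu)\varrho_k$, while $\Delta_{k+1}=\Delta_k-2\nu\varrho_k+\nu^2$. Thus

$$(W'+k\nu)\Delta_{k+1}\le(W'+(k-1)\nu)\Delta_k+\nu^2(W'+k\nu).$$

Summing over $k$ and using $\Delta_0\le16A^2$ gives $\Delta_M\le16A^2W'/Q+Q\nu$.

The population version of $\Delta_M$ is $\|f^{(M)}-\tilde f\|_{L^2}^2-\|f^*-\tilde f\|_{L^2}^2$. It differs from $\Delta_M$ by at most $KQ^2$ times the largest deviation of an empirical mean of $\tau\tau'$ or $\tilde Y\tau$ from its expectation, over $\tau,\tau'\in\mathcal T_J$.

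The trees generate at most $(Knp)^J$ sign patterns on $n$ points. By symmetrization, the expected largest deviation is at most $K\sqrt{Jt/n}$. The claim follows from (5). ∎

## D Factor-model verification of the assumptions

**Dense confounding.** Let $\phi(h)=\Gamma^\top h$ with $\Gamma\Gamma^\top/p\succeq cI_q$, and let $\mathcal H\subset\mathbb R^q$ contain a ball of radius $c$. Taking the supremum in Assumption 2 over that ball gives at least $c^2\|h-h'\|$.

Next let $\mathcal H=[0,1]$, and let the $\phi_j$ have uniformly bounded first and second derivatives. Suppose that $\varphi=\phi/\sqrt p$ satisfies $\|\varphi(h)-\varphi(h')\|\ge c|h-h'|$. Given $h<h'$, choose an interval $[z,z']\supset[h,h']$ of length $\max(h'-h,\delta)$.

The difference quotients of $\varphi$ over the two intervals differ by $O(\delta)$. For a small constant $\delta$, this gives

$$(\varphi(h')-\varphi(h))^\top(\varphi(z')-\varphi(z))\ge c^2\delta(h'-h)/2 .$$

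One of $z$ and $z'$ therefore satisfies the inequality in Assumption 2.

**Exponential families.** Let $P_{j,h}(\mathrm dx)\propto e^{\vartheta_j(h)^\top T(x)}\mu_j(\mathrm dx)$, with uniformly Lipschitz $\vartheta_j$. Suppose that $T$ satisfies the moment conditions of Assumption 3 for a fixed $\Lambda$. Put

$$G=(\vartheta_j(h')-\vartheta_j(h))^\top(T-m_j(h)).$$

This variable is centred, with sub-Gaussian norm $O(d)$. Therefore $R_j=e^G/\mathbb E_he^G=1+G+O(d^2)$ in $L^2(P_{j,h})$. Assumption 3 holds with $a=0$ after enlarging $A$.

**Proof of Corollary 3.2.** Here

$$\log R_j(x)=u_j(x-\phi_j(h))-u_j(x-\phi_j(h')).$$

The bounds on $u_j$ give $|R_j(x)-1|+|R_j'(x)|\le Kd\,e^{K|x|}$. Since $X_j$ is sub-Gaussian, $\|R_j-1\|_{L^2}\le Kd$.

For an integer $k\ge2$, put $M=\lceil K\sqrt{\log k}\rceil$. Let $T$ consist of the indicators of the intervals of length $1/k$ that partition $[-M,M]$. Approximate $R_j$ by its midpoint value on each interval, and by $1$ outside $[-M,M]$. The squared $L^2$ error is at most

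$$Kd^2\bigl(k^{-2}+\mathbb P_h(|X_j|>M)^{1/2}\bigr)\le Kd^2/k^2 .$$

The noise density has mass at least $1/2$ on a fixed bounded interval. Together with the bounds on $u_j$, this shows that the density is at least $e^{-K(1+x^2)}$. Every interval, and also the complement of $[-M,M]$, thus has probability at least $k^{-K}$. The smallest eigenvalue of $V_j(h)$ is at least the square of this bound.

Assumption 3 therefore holds with $a\le K/k$ and $\Lambda\le k^K$, after enlarging $A$ by an amount that does not depend on $k$. Choose $k=\lceil K\sqrt s/\epsilon\rceil$, so that the last term in Theorem 3.1 is at most $\epsilon^2/2$. The constant $C$ in that theorem is then polynomial in $s/\epsilon$. The remaining terms are at most $\epsilon^2/2$ once $n\ge(s/\epsilon)^K\log(np)$. ∎
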